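# Debiasing without Annotations: How Many Biased Databases Does It Take?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased empirical risk minimization learns from $K$ biased databases at the rate $1/\sqrt n$ when the biasing functions can be evaluated on every image up to an error $O(1/\sqrt n)$. We study a setting in which they can be evaluated on none. Selection acts through $M$ hidden strata. The rate at which each database selects each stratum is known, but the strata of the images and their proportions in the target population are not. If $K<3M-6\log_2M$, then for almost every matrix of selection rates, the minimax excess risk in binary classification stays bounded away from zero, however large the databases are. If $K\ge 3M-3$, then for a nonempty open set of matrices, a procedure with one weight per database attains the rate $1/\sqrt n$ for bounded loss classes of VC type. For $M\ge3$, this rate is attainable for almost every matrix if and only if $K\ge 4M-6$. The first threshold is determined exactly for $M\le7$ and for infinitely many other values. The lower bound rests on non-embedding theorems for real projective spaces.

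**Keywords:** Sampling bias; hidden strata; minimax lower bounds; nonsingular bilinear maps

## 1. Introduction

Image databases rarely represent the population on which a recognition system is deployed. Each favors certain countries, age groups or acquisition conditions. Clémençon, Laforgue and Vogel (2021), hereafter CLV21, correct this effect by reweighting the images of several databases, building on Vardi (1985), Gill, Vardi and Wellner (1988), and Laforgue and Clémençon (2019). They let the biasing functions depend on a low dimensional representation common to all databases, such as a discrete attribute. Their Theorem 1 shows that, under overlap conditions, the rate $1/\sqrt n$ survives when these functions are only known up to a uniform error $O(1/\sqrt n)$.

To use this result, one must be able to compute the representation of every training image. Yet the attributes responsible for the bias are often the ones that are not recorded. One may know which nationalities a database covers, and at which relative rates, without knowing the nationality of anyone in it. In general, no biasing function can then be approximated at any training point.

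In this paper, we determine how far the guarantee of CLV21 extends to this situation. Overlap no longer settles the question: learning can be impossible even when all the distributions have the same support. What matters is the number $K$ of databases relative to the number $M$ of strata. The risks of a given rule on the databases depend on $2M-1$ unknown parameters, so one might expect about $2M$ databases to suffice. We prove that, outside a null set of selection rates, about $3M$ are needed. Our results are as follows.

- For positive selection rates, we give a necessary and sufficient condition for the rate $1/\sqrt n$ to be attainable, and a weighted empirical risk minimizer that attains it (Theorems 1 and 2).
- The smallest $K$ for which learning is possible on a set of selection rates of positive measure lies between $3M-6\log_2M$ and $3M-3$. For $M\ge3$, the smallest $K$ for which it is possible almost everywhere is exactly $4M-6$ (Theorem 3).
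- With a sufficiently large multiple of $M$ equally sized databases, each covering a suitably drawn random list of strata, the guarantee matches that of one unbiased database of the same size, up to an absolute constant (Proposition 5).

Section 2 presents the model and the main results, and Section 3 works out two scenarios. Earlier work is discussed in Section 4, and Section 5 concludes. All proofs are in the Appendix.

## 2. Debiasing with Hidden Strata - Methodology

We describe the model in Section 2.1, the procedure in Section 2.2, and the thresholds in Section 2.3. Throughout, $M\ge2$, $\Delta$ is the probability simplex of $\mathbb R^M$, and $\Delta^\circ$ is the set of its points with positive coordinates. We write $\mathbf 1$ for the all-ones vector, $e_j$ for the canonical basis vectors, and $\circ$ for the entrywise product.

### 2.1. Biased Sampling with Hidden Strata

Let $z=(x,y)$ have distribution $p_{\rm test}$ on $\mathcal Z=\mathcal X\times\mathcal Y$. The goal is to minimize $\mathcal R(h)=\mathbb E_{p_{\rm test}}[\ell(h(x),y)]$ over a class $\mathcal H$. The learner receives independent databases $\mathcal D_1,\dots,\mathcal D_K$, where $\mathcal D_k$ consists of $n_k\ge1$ independent draws from
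$$dp_k=\frac{\omega_k}{\Omega_k}\,dp_{\rm test},\qquad \Omega_k=\int\omega_k\,dp_{\rm test}>0 .$$
Let $n=\sum_kn_k$ and $\lambda_k=n_k/n$. We equip $\mathbb R^K$ with the inner product $\langle b,b'\rangle_\lambda=\sum_k\lambda_kb_kb'_k$ and its norm $\|\cdot\|_\lambda$. A *design* is a matrix $A\in[0,1]^{K\times M}$ with nonzero rows $a_1,\dots,a_K$.

**Assumption 1.** There are a design $A$ and an unknown measurable map $\phi:\mathcal Z\to\Delta$ such that $\omega_k(z)=\langle a_k,\phi(z)\rangle$ for all $k$ and $z$.

This holds when each observation has a hidden stratum $U\in\{1,\dots,M\}$ and source $k$ retains it with probability $a_{kU}$. Indeed, it suffices to take $\phi_j(z)=\mathbb P(U=j\mid z)$. Nothing is assumed about how the strata differ. Rescaling a row of $A$ does not change $p_k$, so only relative selection rates matter.

**Assumption 2.** The learner knows a design $\hat A$ with $\max_{k,j}|\hat a_{kj}-a_{kj}|\le\delta$.

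**Assumption 3.** The loss takes values in $[0,1]$. For every $\zeta\in(0,1]$ and every probability measure $P$, the class $\{z\mapsto\ell(h(x),y):h\in\mathcal H\}$ can be covered by $(C_{\mathcal H}/\zeta)^r$ balls of radius $\zeta$ in $L_2(P)$.

Assumption 3 is the complexity condition of CLV21. As usual, we take suprema over $\mathcal H$ to be measurable and minima over $\mathcal H$ to be attained.

Let $\mu=\mathbb E_{p_{\rm test}}[\phi(z)]\in\Delta$ be the vector of stratum proportions, and let $\nu(h)=\mathbb E_{p_{\rm test}}[\phi(z)\ell(h(x),y)]$. Then $0\le\nu_j(h)\le\mu_j$. The risk $\mathcal R_k$ under $p_k$ and the target risk are
$$\mathcal R_k(h)=\frac{\langle a_k,\nu(h)\rangle}{\langle a_k,\mu\rangle},\qquad \mathcal R(h)=\langle\mathbf 1,\nu(h)\rangle. \tag{1}$$

### 2.2. Debiased Empirical Risk Minimization without Annotations

**Quadratic forms in place of overlap.** For $v,w\in\mathbb R^M$, let $v\odot w$ be the quadratic form $u\mapsto\langle u,v\rangle\langle u,w\rangle$. By (1), two pairs $(\mu,\nu)$ and $(\mu',\nu')$ give the same risk on source $k$ exactly when $\mu\odot\nu'-\mu'\odot\nu$ vanishes at $a_k$. They give the same target risk exactly when this form vanishes at $\mathbf 1$. This leads us to define
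$$\mathcal Q_\mu=\{\mu\odot s-v\odot w:\ s,v,w\in\mathbb R^M\},\qquad \mathcal Q=\bigcup_{\mu\in\Delta}\mathcal Q_\mu,\qquad \mathcal Q^\circ=\bigcup_{\mu\in\Delta^\circ}\mathcal Q_\mu .$$
These sets are stable under multiplication by real numbers, and $\mathcal Q^\circ$ is dense in $\mathcal Q$. With $Q(A)=(Q(a_1),\dots,Q(a_K))$, let
$$\Lambda(A)=\inf\big\{L\ge0:\ |Q(\mathbf 1)|\le L\,\|Q(A)\|_\lambda\ \text{ for all }Q\in\mathcal Q\big\}\in[0,\infty].$$
This number depends only on the design and on the $\lambda_k$. Whether it is finite does not depend on the $\lambda_k$.

We call a design $A$

- *separating* if no nonzero $Q\in\mathcal Q$ satisfies $Q(A)=0$;
- *ambiguous* if some $Q\in\mathcal Q^\circ$ satisfies $Q(A)=0$ and $Q(\mathbf 1)\neq0$.

Separating designs form an open set, on which $\Lambda$ is locally bounded (Lemma 6).

**The procedure.** Let $\hat{\mathbf R}(h)=(\hat{\mathcal R}_k(h))_{k\le K}$ be the vector of empirical risks of $h$ on the databases. Suppose that $\Lambda(\hat A)<\infty$.

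1. Choose $\hat\mu\in\Delta$ minimizing the convex function
$$J(m)=\sup_{h\in\mathcal H}\ \min_{s\in\mathbb R^M}\big\|(\hat Am)\circ\hat{\mathbf R}(h)-\hat As\big\|_\lambda ,$$
and set $\hat W=\hat A\hat\mu$.
2. Find $c$ in the range of $\hat A$ such that $\sum_k\lambda_kc_k\hat a_k=\mathbf 1$. Appendix A shows that it exists.
3. Return a minimizer $\tilde h$ over $\mathcal H$ of $\tilde{\mathcal R}(h)=\sum_k\lambda_kc_k\hat W_k\hat{\mathcal R}_k(h)$.

All images of $\mathcal D_k$ thus receive the same weight $c_k\hat W_k/n$, which may be negative.

**Theorem 1.** *Suppose that Assumptions 1 to 3 hold and that $\Lambda(\hat A)<\infty$. There is a constant $C_0$, depending only on $C_{\mathcal H}$ and $r$, such that for all sample sizes and all $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$\mathcal R(\tilde h)-\inf_{\mathcal H}\mathcal R\ \le\ 4\Lambda(\hat A)\left[\delta+\sqrt{\frac Kn}\left(C_0+\sqrt{\frac{\log(1/\beta)}2}\right)\right].$$

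For a separating design, fixed proportions $\lambda_k$ and $\delta=O(1/\sqrt n)$, this is the rate of CLV21. Their analysis goes through consistent estimates of the $\Omega_k$, which need not exist here. For instance, the data say nothing about $\mu$ when all strata have the same distribution. Our proof shows instead that any $\hat\mu$ that fits the data yields accurate risks.

**A converse.** Consider labels in $\{-1,+1\}$, the 0-1 loss, and a class $\mathcal H$ containing the two constant classifiers. Define
$$\mathcal E_n(A)=\inf_{\hat h}\ \sup_{(p_{\rm test},\phi)}\Big(\mathbb E\,\mathcal R(\hat h)-\inf_{\mathcal H}\mathcal R\Big).$$
The supremum is over the models satisfying Assumption 1 with design $A$. The learner $\hat h$ knows $A$ exactly, may be randomized, and may return a classifier outside $\mathcal H$.

**Theorem 2.** *In this classification setting:*

*(i) If $A$ is ambiguous, then $\mathcal E_n(A)\ge c_A$ for all sample sizes, for some $c_A>0$.*

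*(ii) If all entries of $A$ are at least $\varepsilon>0$, then, as $n\to\infty$ with fixed proportions $\lambda_k$,*
$$\liminf\ \sqrt n\,\mathcal E_n(A)\ \ge\ \frac{\varepsilon^2}{16}\,\Lambda(A),$$
*including when $\Lambda(A)=\infty$.*

*If $\mathcal X$ is infinite with measurable singletons, both claims remain true when the supremum is restricted to models in which the stratum is a deterministic function of $x$.*

Hence, for designs with positive entries and under Assumption 3, the minimax excess risk is $O(1/\sqrt n)$ if and only if $\Lambda(A)<\infty$. All such designs satisfy the overlap assumption of CLV21 with the best possible constant, $\kappa=1$.

### 2.3. The Number of Databases

Let $K^*(M)$ be the smallest number of rows of a separating design. Below, "almost every" refers to Lebesgue measure on $[0,1]^{K\times M}$.

**Theorem 3.**

*(i) Almost every design is either separating or ambiguous. If $K<K^*(M)$, almost every design is ambiguous. If $K\ge K^*(M)$, the separating designs form a nonempty open set.*

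*(ii) For every $M\ge2$,*
$$\max\{2M-1,\ 3M-6\log_2M\}\ \le\ K^*(M)\ \le\ \begin{cases}3M-3&\text{if $M$ is even,}\\ 3M-4&\text{if $M$ is odd.}\end{cases}$$
*The upper bound is an equality for $M\in\{2,3\}$ and for $M\in\{2^i+2,\,2^i+3\}$ with $i\ge1$.*

*(iii) Let $M\ge3$. If $K\ge4M-6$, almost every design is separating. If $K\le4M-7$, the ambiguous designs contain a nonempty open set.*

By Theorems 1 and 2, almost every design therefore either permits the rate $1/\sqrt n$ or rules out uniformly consistent learning. Below $K^*(M)$, the second case holds almost everywhere. From $4M-6$ on (for $M\ge3$), the first does. In between, both occur on open sets. For $M=2$, any three pairwise non-proportional rows are separating, because a nonzero quadratic form on $\mathbb R^2$ vanishes on at most two lines through the origin.

| Number of strata $M$ | 2 | 3 | 4 | 5 | 6 | 7 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|
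| Parameters in (1) | 3 | 5 | 7 | 9 | 11 | 13 | 19 | 21 |
| $K^*(M)$ | 3 | 5 | 9 | 11 | 15 | 17 | 27 | 29 |
| Least $K$ for almost every design | 3 | 6 | 10 | 14 | 18 | 22 | 34 | 38 |

*Table 1. Exact values of the two thresholds.*

**Why $3M$ databases are needed.** When all strata have the same risk, a change $v$ in their proportions is invisible. Combined with a small change $w$ in their risks, it affects the $K$ source risks through a term that is bilinear and symmetric in $(v,w)$. A further adjustment of the stratum risks can cancel $M$ dimensions of this term. The remaining $K-M$ dimensions must detect every pair of nonzero vectors $v,w$ in a space of dimension $M-1$. This forces the projective space $\mathbb{RP}^{M-2}$ to embed in $\mathbb R^{K-M-1}$, which requires $K-M\ge2M-O(\log M)$.

**The exceptional designs.** A null set must be excluded in Theorem 3(i), since a single database with row $\mathbf 1$ is already unbiased. Such designs cannot, however, serve all population segments. If $K<3M-6\log_2M$, then for *every* design there is a union of at most two strata on which the risk of a constant classifier is not identifiable (Appendix C).

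## 3. Two Scenarios

### 3.1. Dominant Stratum Scenario

The bound $3M-3$ is attained by explicit designs in which every database over-represents the same stratum.

**Proposition 4.** *Let $\varepsilon\in(0,1)$, $q=M-1$, and*
$$a(t)=\big(1,\ \varepsilon+(1-\varepsilon)t^{q},\ \varepsilon+(1-\varepsilon)t^{q+1},\ \dots,\ \varepsilon+(1-\varepsilon)t^{2q-1}\big).$$
*For any distinct $t_1,\dots,t_{3q}\in(0,1)$, the design with rows $a(t_k)$ is separating.*

When all strata have positive mass, no mixture of these sources has the target proportions. The procedure extrapolates beyond them. We do not control how $\Lambda(A)$ grows with $M$ for these designs. The next scenario avoids such growth by using a constant factor more databases.

### 3.2. Partial Coverage Scenario

Suppose that $A$ has entries in $\{0,1\}$, so that the learner only knows which strata each database covers. A connected overlap graph is no longer enough. If two strata $j$ and $j'$ are never covered together, the form $e_j\odot e_{j'}$ shows that $A$ is ambiguous. For the same reason, the cyclic pattern in the class imbalance experiment of CLV21 would be ambiguous if its five groups were hidden. Random coverage behaves much better.

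**Proposition 5.** *Draw the rows of $A$ independently as follows. Pick $p$ uniformly in $\{1/3,2/3\}$, draw $M$ independent Bernoulli$(p)$ entries, and start again if the row is zero. Let $\lambda_k=1/K$. There are absolute constants $C,c>0$ such that, if $K\ge CM$, then $\Lambda(A)\le C$ with probability at least $1-e^{-cK}$.*

On this event, with $m$ images per database and $\hat A=A$, Theorem 1 bounds the excess risk by an absolute multiple of $(C_0+\sqrt{\log(1/\beta)})/\sqrt m$. This is the usual bound for one unbiased database of size $m$. It depends neither on $M$ nor on the stratum proportions.

## 4. Related Works

**Biased Sampling Models.** The estimators of Vardi (1985), Gill et al. (1988), Laforgue and Clémençon (2019), and CLV21 all evaluate the biasing functions, exactly or approximately, at the observations. So do the estimators of normalizing constants analyzed by Micaletto (2026). Kleinberg, Saberi, Tan and Velegkas (2026) learn a distribution on a finite observed domain from conditional samples. They show that uniform learnability requires every pair of elements to be covered together. The pair condition of Section 3.2 resembles theirs, although it arises here without any stratum of vanishing mass.

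**Hidden Groups.** If the stratum proportions within each database are known, (1) is a linear system and $M$ databases in general position suffice. This is the setting of ecological regression (Goodman, 1953) and of learning from label proportions (Quadrianto et al., 2009). Work on latent shifts obtains identification from proxies (Alabdulmohsin et al., 2023; Tsai et al., 2024) or from independence assumptions on the components (Kanamori, Hirose and Yamamoto, 2026). We use neither, and rely on known selection rates instead.

**Blind Calibration.** The $\Omega_k$ act like unknown sensor gains, and the criterion $J$ adapts the subspace idea of Balzano and Nowak (2007). Li, Lee and Bresler (2016) prove identifiability of the gains for generic signals. Our guarantee also covers models in which the gains are not identifiable. Kech and Krahmer (2017) show that complex bilinear problems on two $M$-dimensional spaces need exactly $4M-4$ measurements for injectivity. Our problem is real and symmetric, and has a positivity constraint.

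**Topological Lower Bounds.** Hopf (1940) showed that symmetric nonsingular bilinear maps yield embeddings of projective spaces, and constructed such maps by polynomial multiplication. Non-embedding theorems have been used to bound measurement numbers in quantum tomography (Heinosaari, Mazzarella and Wolf, 2013) and in generalized phase retrieval (Wang and Xu, 2019). We borrow this method and prove no new topological result. The dimension count in Theorem 3(iii) is standard in phase retrieval (Balan, Casazza and Edidin, 2006). Proposition 5 uses the small-ball method of Koltchinskii and Mendelson (2015). To our knowledge, the characterization by $\Lambda$, the reduction of debiasing to a nonsingular map, the designs with $3M-3$ and $3M-4$ rows, and the resulting statistical thresholds are new.

## 5. Conclusion

When selection acts through $M$ hidden strata at known rates, the rate $1/\sqrt n$ of CLV21 can be obtained without evaluating the biasing functions. Outside a null set of designs, this takes at least $3M-O(\log M)$ databases, and $3M-3$ are enough on an open set. Two questions remain open: the exact value of $K^*(M)$ for all $M$, the first case not settled here being $M=8$, and the smallest possible value of $\Lambda(A)$ for strongly biased designs near the threshold.

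## Appendix A. Proof of Theorem 1

**The procedure is well defined.** The function $J$ is a finite seminorm, so it attains its minimum on $\Delta$. If $\hat As=0$, the form $s\odot s\in\mathcal Q$ vanishes at every row of $\hat A$, and $\Lambda(\hat A)<\infty$ gives $\langle\mathbf 1,s\rangle=0$. Hence $\mathbf 1$ lies in the row space of $\hat A$, which is the range of $\hat A^\top\mathrm{diag}(\lambda)\hat A$. So $c$ exists, and
$$\langle c,\hat As\rangle_\lambda=\langle\mathbf 1,s\rangle\qquad\text{for all }s\in\mathbb R^M. \tag{2}$$

**A deterministic bound.** Let $\eta_k=\sup_h|\hat{\mathcal R}_k(h)-\mathcal R_k(h)|$ and $\rho=\|\eta\|_\lambda+\delta$. Fix $h$, drop it from the notation, and set $g=(\hat A\mu)\circ\hat{\mathbf R}-\hat A\nu$. By (1), $\langle a_k,\mathcal R_k\mu-\nu\rangle=0$, so
$$g_k=\langle\hat a_k,\mu\rangle(\hat{\mathcal R}_k-\mathcal R_k)+\langle\hat a_k-a_k,\ \mathcal R_k\mu-\nu\rangle .$$
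Since $|\mathcal R_k\mu_j-\nu_j|\le\mu_j$, we have $|g_k|\le\eta_k+\delta$, and therefore $\|g\|_\lambda\le\rho$. As $h$ is arbitrary, $J(\hat\mu)\le J(\mu)\le\rho$.

We can thus write $\hat W\circ\hat{\mathbf R}=\hat A\hat\nu+\hat g$, where $\|\hat g\|_\lambda\le\rho$ and $\hat g$ is $\lambda$-orthogonal to the range of $\hat A$. This range contains $c$, so (2) gives $\tilde{\mathcal R}(h)=\langle\mathbf 1,\hat\nu\rangle$.

The form $Q=\mu\odot\hat\nu-\hat\mu\odot\nu$ belongs to $\mathcal Q$. It satisfies $Q(\mathbf 1)=\tilde{\mathcal R}(h)-\mathcal R(h)$, and
$$Q(\hat a_k)=\langle\hat a_k,\mu\rangle\big(\hat W_k\hat{\mathcal R}_k-\hat g_k\big)-\hat W_k\big(\langle\hat a_k,\mu\rangle\hat{\mathcal R}_k-g_k\big)=\hat W_kg_k-\langle\hat a_k,\mu\rangle\hat g_k .$$
Both $\hat W_k$ and $\langle\hat a_k,\mu\rangle$ lie in $[0,1]$, so $\|Q(\hat A)\|_\lambda\le2\rho$. It follows that $\sup_h|\tilde{\mathcal R}(h)-\mathcal R(h)|\le2\Lambda(\hat A)\rho$. The excess risk of $\tilde h$ is then at most $4\Lambda(\hat A)\rho$.

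**Concentration.** Under Assumption 3, the uniform entropy bound (van der Vaart and Wellner, 1996, Theorem 2.14.1) gives $\mathbb E\eta_k^2\le C_0^2/n_k$. Hence $\mathbb E\|\eta\|_\lambda\le C_0\sqrt{K/n}$. Changing one observation of $\mathcal D_k$ changes $\|\eta\|_\lambda$ by at most $\sqrt{\lambda_k}/n_k$. The squares of these $n$ bounds sum to $K/n$, and McDiarmid's inequality completes the proof. ∎

## Appendix B. Proof of Theorem 2

We use the following observation here and in Appendix C.

**(R)** *In a representation $Q=\mu\odot s-v\odot w$, any multiples of $\mu$ may be added to $v$ and $w$, provided $s$ is changed accordingly.*

**Two models.** Let $Q=\mu\odot s-v\odot w$ with $\mu\in\Delta^\circ$. By (R), we may assume that $\langle\mathbf 1,v\rangle=\langle\mathbf 1,w\rangle=0$. Choose $t>0$ so that $\mu^\pm=\mu\pm tv$ belong to $\Delta^\circ$, and let $\xi^\pm=w/t\pm s$. Then
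$$\mu^-\odot\xi^+-\mu^+\odot\xi^-=2Q,\qquad\langle\mathbf 1,\xi^\pm\rangle=\pm Q(\mathbf 1).$$
Fix $\tau_0>0$ such that $\tau_0|\xi_j^\pm|\le\mu_j^\pm/2$ for all $j$, and let $\tau\in(0,\tau_0]$.

In model $\pm$, the input is a fixed point $x_0$, the stratum $U$ has law $\mu^\pm$, and $\mathbb E[y\mid U=j]=\tau\xi_j^\pm/\mu_j^\pm$. The target mean of the label is $\pm\tau Q(\mathbf 1)$. Its mean under source $k$ is $m_k^\pm=\tau\langle a_k,\xi^\pm\rangle/\langle a_k,\mu^\pm\rangle\in[-1/2,1/2]$, and
$$m_k^+-m_k^-=\frac{2\tau\,Q(a_k)}{\langle a_k,\mu^+\rangle\langle a_k,\mu^-\rangle}. \tag{3}$$
If $Q(\mathbf 1)\ne0$, the best predictions in the two models are opposite, and the wrong one has excess risk $\tau|Q(\mathbf 1)|$. Let $P^\pm$ be the laws of the data. Le Cam's two-point bound gives
$$\mathcal E_n(A)\ \ge\ \tfrac12\,\tau\,|Q(\mathbf 1)|\,\big(1-\mathrm{TV}(P^+,P^-)\big). \tag{4}$$

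**Proof of (i).** Take a form $Q$ witnessing ambiguity, and $\tau=\tau_0$. Then $P^+=P^-$ by (3), and (4) gives the claim.

**Proof of (ii).** Let $0\le L<\Lambda(A)$. By density, some $Q\in\mathcal Q^\circ$ satisfies $|Q(\mathbf 1)|>L\|Q(A)\|_\lambda$. If $Q(A)=0$, then (i) applies. Otherwise, take $\tau=\varepsilon^2/(4\sqrt n\,\|Q(A)\|_\lambda)$, which is at most $\tau_0$ for large $n$.

The Kullback-Leibler divergence between laws on $\{-1,+1\}$ with means $m$ and $m'$ is at most $(m-m')^2/(1-m'^2)$. By (3),
$$\mathrm{KL}(P^+,P^-)\le\frac43\sum_kn_k(m_k^+-m_k^-)^2\le\frac{16\,n\tau^2\|Q(A)\|_\lambda^2}{3\varepsilon^4}=\frac13 .$$
Pinsker's inequality yields $\mathrm{TV}(P^+,P^-)\le1/2$. Then (4) gives $\sqrt n\,\mathcal E_n(A)\ge\varepsilon^2L/16$. Let $L$ increase to $\Lambda(A)$.

**Strata determined by the input.** Fix $MN$ points of $\mathcal X$, and let $\sigma$ be a uniformly random bijection from $\{1,\dots,M\}\times\{1,\dots,N\}$ onto them. In both models, replace $x_0$ by $x=\sigma(U,I)$, where $I$ is uniform and independent of $(U,y)$. Given $\sigma$, the stratum is a function of $x$.

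Consider the $n$ training observations and one test observation. Their indices $I$ are distinct with probability at least $1-(n+1)^2/N$, independently of all strata and labels. On this event, after averaging over $\sigma$, the inputs form a uniform tuple of distinct points, independent of the labels.

The average risk of any learner is therefore within $(n+1)^2/N$ of the risk of a randomized learner in the original model, and this randomized learner is the same for both signs. Moreover, $\inf_{\mathcal H}\mathcal R$ is at most the risk of the best constant classifier. Letting $N\to\infty$ recovers (4). ∎

## Appendix C. Proofs of Proposition 4 and Theorem 3

Fix a Euclidean norm on quadratic forms. Let $V=\mathbf 1^\perp$ and $\mu_0=\mathbf 1/M$. We use standard facts on semi-algebraic sets (Bochnak, Coste and Roy, 1998, Chapter 2). They are stable under Boolean operations and projections, projections do not increase their dimension, and those with empty interior are Lebesgue null.

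**Lemma 6.** *The set $\{(\mu,Q):\mu\in\Delta,\ Q\in\mathcal Q_\mu\}$ is closed. The separating designs form an open subset of the set of designs, on which $\Lambda$ is locally bounded.*

*Proof.* We claim that $Q\in\mathcal Q_\mu$ if and only if $Q$ vanishes on $\{\mu,v\}^\perp$ for some unit vector $v\perp\mu$. Necessity follows from (R). For sufficiency, use linear coordinates whose first two are $\langle u,\mu\rangle$ and $\langle u,v\rangle$. Every monomial of $Q$ must then contain one of these two.

The vanishing condition is closed in $(\mu,v,Q)$, because the orthogonal projector onto $\{\mu,v\}^\perp$ is continuous in $(\mu,v)$. Since $(\mu,v)$ ranges over a compact set, the first assertion follows, and $\mathcal Q$ is closed.

The function $\gamma(A)=\min\{\|Q(A)\|_\lambda:Q\in\mathcal Q,\ \|Q\|=1\}$ is therefore continuous, and it is positive exactly on the separating designs. On these, $\Lambda(A)\le\max_{\|Q\|=1}|Q(\mathbf 1)|/\gamma(A)$. ∎

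**Proof of Proposition 4.** The map $v\mapsto f_v(t)=\langle a(t),v\rangle$ is an isomorphism from $\mathbb R^M$ onto the span of $1,t^q,\dots,t^{2q-1}$. Suppose that $Q=\mu\odot s-v\odot w$, with $\mu\in\Delta$, vanishes at all rows. Since $f_\mu(0)\ge\varepsilon$, we may assume by (R) that $f_v(0)=f_w(0)=0$.

The polynomial $f_\mu f_s-f_vf_w$ involves only the $3q$ monomials $1,t^q,\dots,t^{4q-2}$, and it has $3q$ distinct positive roots. By Descartes' rule of signs, it is zero. Now $t^{2q}$ divides $f_vf_w$ and $f_\mu(0)\ne0$, so $t^{2q}$ divides $f_s$. As $\deg f_s<2q$, we get $s=0$. Then $f_vf_w=0$, so $v=0$ or $w=0$, and $Q=0$. ∎

**Proof of Theorem 3(i).** We work in $(0,1)^{K\times M}$. Let $\mathcal N$ be the set of non-separating designs, and $\mathcal B\subset\mathcal N$ the set of ambiguous ones. Both are semi-algebraic. It suffices to prove that $\mathcal B$ is dense in $\mathcal N$, for then $\mathcal N\setminus\mathcal B$ has empty interior and is null.

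Let $A\in\mathcal N$, with nonzero witness $Q=\mu\odot s-v\odot w$. Let $G$ be an invertible $M\times M$ matrix with positive entries. The form $u\mapsto Q(Gu)$ equals
$$G^\top\mu\odot G^\top s-G^\top v\odot G^\top w .$$
It belongs to $\mathcal Q^\circ$, because $G^\top\mu$ has positive coordinates and can be normalized. It vanishes at the rows $G^{-1}a_k$. Its value $Q(G\mathbf 1)$ at $\mathbf 1$ is a nonzero polynomial in $G$, so it is nonzero for some such $G$ arbitrarily close to the identity. Thus $A$ is a limit of ambiguous designs.

The remaining claims follow from the definition of $K^*(M)$, from Lemma 6, and from the fact that adding rows preserves separation. ∎

**Proof of Theorem 3(ii): lower bounds.** We assume only that
$$\text{no nonzero }Q\in\mathcal Q_{\mu_0}\text{ satisfies }Q(A)=0. \tag{5}$$
Applying (5) to the forms $s\odot s$ shows that $A$ has rank $M$. So $E=\mathbb R^K/\mathrm{range}(A)$ has dimension $K-M$. Define a symmetric bilinear map $B:V\times V\to E$ by
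$$B(v,w)=\left(\frac{\langle a_k,v\rangle\langle a_k,w\rangle}{\langle a_k,\mu_0\rangle}\right)_{k\le K}\ \bmod\ \mathrm{range}(A).$$

*The map $B$ is nonsingular.* Suppose that $B(v,w)=0$ with $v,w\neq0$. Then for some $s$, the form $\mu_0\odot s-v\odot w$ vanishes at all rows, and it is zero by (5). By unique factorization of polynomials, $\mu_0$ is proportional to $v$ or to $w$. This contradicts $v,w\in V$.

In particular, $B(v,\cdot)$ is injective for $v\ne0$, so $K\ge2M-1$. This gives the lower bounds for $M=2$ and $M=3$.

*Hopf's embedding.* Let $M\ge4$ and $d=M-2$, and give $E$ a Euclidean norm. The formula $[v]\mapsto B(v,v)/|B(v,v)|$ defines a smooth map from $\mathbb{RP}^d$ to the unit sphere of $E$.

- It is injective. If $B(v,v)=t^2B(w,w)$, then $B(v-tw,v+tw)=0$, so $v=\pm tw$.
- It is an immersion. If its derivative at $v$ in the direction $w$ vanishes, then $2B(v,w)=tB(v,v)$ for some $t$, so $2w=tv$.
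- It is not onto. Otherwise $\mathbb{RP}^d$, whose fundamental group is $\mathbb Z/2$, would be homeomorphic to a sphere.

By compactness and stereographic projection, $\mathbb{RP}^d$ embeds smoothly in $\mathbb R^{K-M-1}$. If $\mathrm{emb}(d)$ is the least Euclidean dimension in which it does so, we obtain
$$K\ge M+1+\mathrm{emb}(M-2). \tag{6}$$

*Non-embedding theorems.* We use three published results.

- For $d=2^i$, $\mathbb{RP}^d$ does not embed smoothly in $\mathbb R^{2d-1}$ (Milnor and Stasheff, 1974, §11).
- For $d=2^i+1$ with $i\ge1$, $\mathbb{RP}^d$ does not embed smoothly in $\mathbb R^{2d-2}$ (Mahowald, 1962; Levine, 1963).
- For $m\ge1$, $\mathbb{RP}^{2(m+\alpha(m)-1)}$ does not immerse in $\mathbb R^{4m-2\alpha(m)}$, where $\alpha(m)$ is the number of ones in the binary expansion of $m$ (Davis, 1984).

With (6), the first gives $K\ge3M-3$ for $M=2^i+2$. The second gives $K\ge3M-4$ for $M=2^i+3$.

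For general $d\ge2$, let $L=\lfloor\log_2d\rfloor$ and $m=\lfloor d/2\rfloor-L+1$. Since $L\le2^{L-1}\le\lfloor d/2\rfloor<2^L$, we have $1\le m<2^L$. Thus $\alpha(m)\le L$ and $2(m+\alpha(m)-1)\le d$. The third result, applied to a projective subspace of $\mathbb{RP}^d$, gives
$$\mathrm{emb}(d)\ge4m-2\alpha(m)+1\ge2d+3-6L .$$
By (6), $K\ge3M-6L\ge3M-6\log_2M$. ∎

**Population segments.** If $K<3M-6\log_2M$, the above shows that (5) fails for every design. The resulting nonzero form $Q\in\mathcal Q_{\mu_0}$ is nonzero at some $b=e_j$ or $b=e_j+e_{j'}$. The two models of Appendix B built from $Q$ have the same source distributions. By (3) with $b$ in place of $a_k$, their mean labels differ on the corresponding union of strata. This proves the last claim of Section 2.3.

**Proof of Theorem 3(ii): upper bounds.** Proposition 4 gives $K^*(M)\le3M-3$ for all $M$. Now let $M$ be odd, $q=M-1$, and $K=3q-1=3M-4$, which is odd. Let $\zeta_1,\dots,\zeta_K$ be the $K$-th roots of unity, and let
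$$F=\Big\{f(t)=\sum_{i=q}^{2q-1}f_it^i:\ f_i\in\mathbb C,\ f_{K-i}=\overline{f_i}\Big\}.$$
This real vector space has dimension $q$, and its elements are real at each $\zeta_k$. Because $K$ is odd, it contains no nonzero monomial. Fix an isomorphism $v\mapsto f_v$ from $V$ onto $F$, and define $b_k\in V$ by $\langle b_k,v\rangle=f_v(\zeta_k)$.

*The case $\mu=\mu_0$.* Suppose that $Q=\mu_0\odot s-v\odot w$ vanishes at all the points $\mathbf 1+b_k$. By (R), take $v,w\in V$, and write $s=s_0\mu_0+s'$ with $s'\in V$. The polynomial
$$s_0t^K+f_{s'}(t)-f_v(t)f_w(t)$$
vanishes at every $\zeta_k$. Its exponents lie among the $K$ consecutive integers $q,\dots,4q-2$, so it is zero. The terms of degree less than $2q$ give $s'=0$, and then $f_vf_w=s_0t^K$. If $v$ and $w$ were both nonzero, $f_v$ would be a monomial. Hence $v\odot w=0$, $s_0=0$, and $Q=0$.

*All values of $\mu$.* By Lemma 6 and compactness of the unit sphere, there is a neighborhood $O$ of $\mu_0$ in $\Delta$ such that, for $\mu\in O$, no nonzero form in $\mathcal Q_\mu$ vanishes at all the points $\mathbf 1+b_k$.

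Let $T$ be the symmetric linear map that fixes $\mathbf 1$ and multiplies $V$ by $\theta>0$. For small $\theta$, we have $T\Delta\subset O$, and the rows $a_k=\frac12T(\mathbf 1+b_k)$ lie in $(0,1)^M$. Suppose that $Q\in\mathcal Q_\mu$, with $\mu\in\Delta$, vanishes at these rows. Then $u\mapsto Q(Tu)$ belongs to $\mathcal Q_{T\mu}$ and vanishes at all the points $\mathbf 1+b_k$. So $Q=0$, and the design is separating. ∎

**Proof of Theorem 3(iii).** *Sufficiency.* Every form in $\mathcal Q$ has rank at most 4. For $M\ge3$, the unit-norm forms of rank at most 4 make up a semi-algebraic set of dimension $4M-7$. Each of them vanishes on a set of dimension at most $M-1$. The pairs $(Q,A)$ with $Q$ in this set and $Q(A)=0$ therefore form a set of dimension at most $4M-7+K(M-1)$. This is less than $KM$ when $K\ge4M-6$. Its projection, which contains all non-separating designs, is then null.

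*Necessity.* Let $\Psi(m,s,v,w)=m\odot s-v\odot w$, and consider
$$Q_0=\Psi(\mathbf 1,e_1,e_2,e_3),\qquad Q_0(u)=(u_1-u_3)\,u_2+u_1\sum_{j\ne2}u_j .$$
The range of the derivative of $\Psi$ at this point is
$$\mathcal T=\mathbf 1\odot\mathbb R^M+e_1\odot\mathbb R^M+e_2\odot\mathbb R^M+e_3\odot\mathbb R^M .$$
For $M\ge4$, its dimension is $\binom{M+1}2-\binom{M-3}2=4M-6$. For $M=3$, it contains all forms, and its dimension is again $4M-6$.

Let $Z=\{u\in(0,1)^M:Q_0(u)=0\}$. This set contains the graph of $u_2=u_1\sum_{j\ne2}u_j/(u_3-u_1)$ over a nonempty open set of the other coordinates, obtained by taking $u_1$ small. A polynomial vanishing on $Z$ is therefore divisible by $Q_0$, as a polynomial in $u_2$ over the field of rational functions of the other variables. The two coefficients of $Q_0$ in $u_2$ are coprime, so by Gauss's lemma the divisibility holds in $\mathbb R[u]$. Thus the only quadratic forms vanishing on $Z$ are the scalar multiples of $Q_0$.

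It follows that the evaluations at points of $Z$ span a space of linear functionals on $\mathcal T$ of dimension $4M-7$. For $K\le4M-7$, choose $K$ points of $Z$ with independent evaluations, and let them be the rows of $A_0$. The map $(m,s,v,w)\mapsto\Psi(m,s,v,w)(A_0)\in\mathbb R^K$ vanishes at $(\mathbf 1,e_1,e_2,e_3)$, and its derivative there is onto.

By the implicit function theorem, every $A$ near $A_0$ admits nearby parameters whose form $Q$ satisfies $Q(A)=0$. By continuity, $m$ has positive coordinates, so $Q\in\mathcal Q^\circ$. Moreover, $Q(\mathbf 1)$ is close to $Q_0(\mathbf 1)=M-1\ne0$. Hence all designs near $A_0$ are ambiguous. ∎

## Appendix D. Proof of Proposition 5

By homogeneity, it suffices to bound $\|Q(A)\|_\lambda$ from below, uniformly over $Q\in\mathcal Q$ with $Q(\mathbf 1)=1$.

**One row.** Let $a$ have independent Bernoulli$(p)$ entries. Then
$$\mathbb E_pQ(a)=p^2Q(\mathbf 1)+p(1-p)\sum_jQ(e_j).$$
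The second term is the same for $p=1/3$ and $p=2/3$, so $\mathbb E_{2/3}Q-\mathbb E_{1/3}Q=1/3$. For one of the two values of $p$, we thus have $\mathbb E_pQ^2\ge1/36$.

For these product measures, hypercontractivity (O'Donnell, 2014, Theorem 10.21) gives $\mathbb E_pf^4\le C_1(\mathbb E_pf^2)^2$ for every polynomial $f$ of degree at most 2, with an absolute constant $C_1$. The Paley-Zygmund inequality yields $\mathbb P_p(Q(a)^2\ge1/144)\ge9/(16C_1)$. This value of $p$ is picked with probability $1/2$. Since $Q(0)=0$, discarding zero rows can only increase the probability. With $c_0=9/(64C_1)$, we obtain
$$\mathbb P\big(Q(a_k)^2\ge1/144\big)\ge2c_0 .$$

**Uniformity.** The sets $\{u:Q(u)^2\ge1/144\}$, for $Q\in\mathcal Q$, are defined by one polynomial inequality of degree 4 in $4M$ real parameters. Such a family has VC dimension $O(M)$ (Goldberg and Jerrum, 1995). The largest deviation between their frequencies among the $K$ rows and their probabilities therefore has expectation $O(\sqrt{M/K})$. This is at most $c_0/2$ once $K\ge CM$ for a large enough absolute constant $C$.

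By McDiarmid's inequality, the largest deviation is at most $c_0$ with probability at least $1-e^{-c_0^2K/2}$. On this event, $\|Q(A)\|_\lambda^2\ge c_0/144$ for every $Q\in\mathcal Q$ with $Q(\mathbf 1)=1$. Hence $\Lambda(A)\le12/\sqrt{c_0}$. ∎
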